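# Fractional-Order Statistical Improvements in Data-Driven Optimization: From Orthogonal Side Information to a Complete Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correct moment restriction improves empirical optimization (EO) at first order when it is correlated with the influence function of the EO solution. When the correlation vanishes, existing methods change the expected excess risk by only $O(n^{-2})$, and the restriction is considered redundant. We show that this dichotomy is a limitation of the methods. For smooth stochastic programs of any dimension, we determine the largest improvement over EO that an arbitrary data-driven rule can guarantee. Its order is $n^{-2+1/r}$, where the integer $r$ is the order at which the restriction breaks when the distribution is tilted along the influence function. Each of the orders $n^{-1},n^{-3/2},n^{-5/3},\dots$ occurs. An explicit perturbation of EO attains the right order adaptively and retains the full first-order gain. We also identify the sharp constant at every order as the ground-state energy of a Schrödinger operator. For $r=2$ it is a nuclear norm. The characterization of orders extends to side information whose bias far exceeds $n^{-1/2}$.

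## 1. Introduction

Consider the stochastic program
$$\min_{\theta\in\Theta}\ Z_P(\theta):=E_P[\ell(\theta;\xi)], \tag{1}$$
with solution $\theta^*(P)$. The distribution $P$ is observed through $n$ independent samples. Empirical optimization (EO) returns the solution $\hat\theta$ of (1) under the empirical distribution $\hat P_n$. Suppose that we also have side information of the form
$$\mu(P):=E_P[M(\theta^*(P);\xi)]=0. \tag{2}$$

Lam and Wang (2026) show that many robust and regularized methods act as perturbations $\hat\theta+H\mu(\hat P_n)$, and they establish a dichotomy for this class. If (2) holds and a *non-orthogonality* condition is met, a suitable $H$ lowers the expected excess risk at first order, $n^{-1}$. Under orthogonality, the gain is at most of second order, $n^{-2}$.

Orthogonality is hard to rule out. With one decision variable and one restriction, it occurs in every connected family of distributions over which the sign of the correlation is unknown. Those distributions then determine what a method can guarantee. This leads to our question: *Among all data-driven rules, how much improvement over EO does a given piece of side information guarantee?*

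For example, suppose that we estimate a mean and know the variance. At a uniform or Laplace distribution this information is orthogonal. We will see that it nevertheless guarantees an improvement worth about $2.7\sqrt n$ additional observations throughout a small fixed neighborhood, and that no rule guarantees more.

**Our Contributions.**

*1. A Complete Hierarchy of Improvement Orders.* We introduce tensors $\Gamma_1(P),\Gamma_2(P),\dots$, the first of which is the non-orthogonality matrix. We prove that the attainable improvement near $P$ has order
$$n^{-1}|\Gamma_1|^2+n^{-3/2}|\Gamma_2|+n^{-5/3}|\Gamma_3|^{2/3}+\cdots \tag{3}$$
up to any prescribed depth. The bounds are uniform in $P$, and the impossibility half covers every rule.

*2. An Explicit Optimal Rule.* We attain (3) by iterating the control-variate correction. When $\Gamma_k$ is too small to help, it is itself used as nearly correct side information. The rule solves only one optimization problem, namely EO.

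*3. Sharp Constants.* We identify the best constant at every order, for any number of decision variables and restrictions.

### 1.1 Other Related Literature

**Improvements over EO.** The closest work is Lam and Wang (2026), whose setting we adopt. Lam (2021) proves a first-order impossibility result without side information. Gotoh, Kim and Lim (2023) obtain gains of order $n^{-2}$ with distribution-dependent tuning. The first term of (3) is the classical efficiency gain from moment restrictions (Chamberlain 1987), and restrictions for which it vanishes are called redundant (Breusch et al. 1999). Estimating the coefficient of an uncorrelated control variate can increase the risk at order $n^{-2}$ (Lavenberg and Welch 1981, Mani et al. 2025). To our knowledge, the later terms of (3) and their optimality are new.

**Second-Order Minimax Theory.** Levit (1980) and Bickel (1981) connect second-order risk with eigenvalue problems. Landsman and Levit (1990) describe the effect of a nuisance parameter through a vector field, and approximately integrable families appear in Levit (1990). Smoothness classes are known to yield intermediate rates (Golubev and Levit 1996). The trade-off behind our $n^{-3/2}$ term also appears in the minimax binomial estimator of Hodges and Lehmann (1950), which lowers the maximal risk of the sample mean without dominating it.

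**Techniques.** We borrow the commutator weights of Kohn (1973) and Villani (2009), the scale function of the Fefferman–Phong uncertainty principle (Fefferman 1983), and the nilpotent approximations and limit sets of Rothschild and Stein (1976) and Helffer and Nourrigat (1985). Our Bayes bound is a van Trees argument applied to a difference of risks.

Section 2 sets up the comparison. Section 3 gives the orders, Section 4 the constants, and Section 5 the scope of the results. The proofs are in the appendices.

**Notation.** The Euclidean norm of an array is $|\cdot|$, and $\Pi_\Theta$ is the projection onto $\Theta$. We write $\chi^2(Q,P)=E_P(dQ/dP-1)^2$. Constants never depend on $n$, on the tolerance $\delta$, or on the choice of $P$ within a given class.

## 2. Guaranteed Improvements and Comparison Framework

Let $\theta\in\mathbb R^d$ and $M\in\mathbb R^D$. With all derivatives taken at $\theta^*=\theta^*(P)$, put
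$$A=\nabla^2Z_P,\qquad \mathrm{IF}=-A^{-1}\nabla\ell,\qquad \Omega=\mathrm{Var}_P\big[M(\theta^*;\xi)+E_P[\nabla M]\,\mathrm{IF}(\xi)\big].$$

**Assumption 1 (Regular Class).** The set $\Theta$ is compact and convex. The functions $\ell$ and $M$ are infinitely differentiable in $\theta$ on a bounded neighborhood of $\Theta$. Let $F_k(\xi)$ be the supremum there of their derivatives of orders $0,\dots,k$. A class $\mathcal P$ is *regular* if, for some $a>0$:

1. $\sup_{P\in\mathcal P}E_PF_k^q<\infty$ for all $k$ and $q$;
2. for $P\in\mathcal P$, the ball of radius $a$ about $\theta^*$ lies in $\Theta$, and $Z_P(\theta)-Z_P(\theta^*)\ge a|\theta-\theta^*|^2$ on $\Theta$;
3. $\Omega(P)\succeq aI$ for $P\in\mathcal P$.

The cost need not be convex or bounded. A single distribution is regular if it forms a regular class.

A *rule* $\tilde\theta$ is any measurable, possibly randomized, map from the data to $\Theta$. Its improvement over EO is
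$$\Delta_n(\tilde\theta;P)=E_P\big[Z_P(\hat\theta)-Z_P(\tilde\theta)\big].$$
A constant rule is perfect at one distribution, so a comparison among all rules must involve a set of distributions. Put $\Gamma_0=\Omega^{-1/2}\mu$.

**Definition 1 (Guaranteed Improvement).** For a regular $P_0$ satisfying (2), a radius $\rho>0$ and a tolerance $\delta\ge0$, let
$$\mathcal G_n(\rho,\delta)=\sup_{\tilde\theta}\ \inf\big\{\Delta_n(\tilde\theta;P):\ \chi^2(P,P_0)\le\rho^2,\ |\Gamma_0(P)|\le\delta\big\}.$$

We next define the tensors in (3). A *moment* is a map $P\mapsto E_Ph(\theta^*(P);\xi)$, where $h$ is a polynomial in $\ell$, $M$ and their $\theta$-derivatives. Its influence function is $h-E_Ph+E_P[\nabla h]\,\mathrm{IF}$. A *smooth functional* $\phi$ is a polynomial in moments whose coefficients are smooth functions of the positive definite matrices $A$ and $\Omega$. Its influence function $\dot\phi$ is given by the chain rule. Set
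$$s(\xi;P)=A^{1/2}\,\mathrm{IF}(\xi),\qquad X_j\phi=E_P[\dot\phi\,s_j],\quad j=1,\dots,d.$$
Thus $X_j\phi$ is the rate of change of $\phi$ when $P$ is tilted by $s_j$. It is again a smooth functional. For a word $I=(i_1,\dots,i_k)$, write $X_I=X_{i_1}\cdots X_{i_k}$. These operators need not commute.

**Definition 2 (Orthogonality Tensors and Type).** Let $\Gamma_k=(X_I\Gamma_0)_{|I|=k}$. If $\mu(P)=0$, the *type* of $P$ is the least $k\ge1$ with $\Gamma_k(P)\ne0$, or $\infty$ if there is no such $k$.

When $\mu=0$, we have $\Gamma_1=A^{1/2}\mathrm{Cov}(\mathrm{IF},\dot\mu)\,\Omega^{-1/2}$. Hence type one is exactly the non-orthogonality condition of Lam and Wang. By the product rule, the type is unchanged if $\Gamma_0$ is replaced by $\mu$, and at type $r$ the entries of $\Gamma_r$ are $\Omega^{-1/2}X_I\mu$.

## 3. Iterated Perturbations: Improvement Characterization

Fix a depth $r\ge1$ and put $N=r!$. Given $\varepsilon\in(0,1]$, define
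$$w_k=\frac{\Gamma_k}{\varepsilon},\qquad m_0=\varepsilon^{-1/(r+1)},\qquad m=\Big(m_0^{2N}+\sum_{k=1}^r|w_k|^{2N/k}\Big)^{1/(2N)}. \tag{4}$$
The array $X_jw_k$ is the $j$th slice of $w_{k+1}$. Let $w_{k+1}w_k\in\mathbb R^d$ have entries $\langle X_jw_k,w_k\rangle$.

**Definition 3 (Iteratively Perturbed EO).** Let $\eta\in(0,1)$, $\varepsilon=\max(n^{-1/2},\delta/\eta)$ and $\alpha_k=\eta^{1-2^{-k}}$. Define
$$\hat\theta^{(r)}=\Pi_\Theta\Big(\hat\theta-\frac1n A^{-1/2}\sum_{k=0}^{r-1}\alpha_k\,\frac{w_{k+1}w_k}{m^{2k}}\Big), \tag{5}$$
with every functional evaluated at $\hat P_n$. If $\hat\theta$ is not interior, or if $A(\hat P_n)$ or $\Omega(\hat P_n)$ is not positive definite, return $\hat\theta$.

For $\delta=0$, the term $k=0$ is the optimal perturbation of Lam and Wang, with a plug-in adjustment matrix.

**Theorem 1 (Characterization of Improvement Order).** *Fix a regular class $\mathcal P$, a depth $r$ and $b\in(0,1/2]$. For $0\le\delta\le n^{-b}$, put $\varepsilon_n=\max(n^{-1/2},\delta)$ and*
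$$V_n(P)=\frac1{n^2}\sum_{k=1}^r\Big(\frac{|\Gamma_k(P)|}{\varepsilon_n}\Big)^{2/k},\qquad v_n=\frac{\varepsilon_n^{-2/(r+1)}}{n^2}.$$
*There are $\eta,c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and all $P\in\mathcal P$ with $|\Gamma_0(P)|\le\delta$.*

*(a) The rule (5) satisfies*
$$\Delta_n(\hat\theta^{(r)};P)\ge cV_n(P)-Cv_n.$$
*If $\delta=0$, it also satisfies $n\Delta_n(\hat\theta^{(r)};P)\to\frac12|\Gamma_1(P)|^2$ at each fixed $P$.*

*(b) There is a prior $\pi$ such that every rule satisfies*
$$\int\Delta_n(\tilde\theta;Q)\,\pi(dQ)\le C\,(V_n(P)+v_n).$$
*The prior is carried by distributions $Q$ with*
$$|\Gamma_0(Q)|\le\delta,\qquad V_n(Q)+v_n\asymp V_n(P)+v_n,\qquad \chi^2(Q,P)\le \frac{C}{n^2(V_n(P)+v_n)}.$$

For $\delta=0$, $V_n$ is the sum (3), and $v_n$ has the order of its first omitted term.

**Corollary 1 (The Hierarchy).** *Let $P_0$ have type $r<\infty$, and let $0\le\delta\le n^{-b}$. For every sufficiently small $\rho$,*
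$$\mathcal G_n(\rho,\delta)\asymp n^{-2}\varepsilon_n^{-2/r},\qquad\text{and in particular}\qquad \mathcal G_n(\rho,0)\asymp n^{-2+1/r}.$$
*The rule (5) of any depth at least $r$ attains this order. If the type is infinite, then $0\le\mathcal G_n(\rho,\delta)\le n^{-2+o(1)}$.*

At finite type, therefore, one rule strictly beats EO on the entire neighborhood for all large $n$.

We explain the idea for $d=D=1$, $A=1$ and $\delta=0$. Consider $\hat\theta-\hat\Gamma_1\hat\Gamma_0-\beta n^{-1/2}\hat\Gamma_1$, where hats denote plug-in estimates. To leading order, its improvement is
$$\frac{\Gamma_1^2}{2n}+\frac{\beta\,\Gamma_2}{n^{3/2}}-\frac{\beta^2\Gamma_1^2}{2n}.$$
The first term is the control-variate gain. The second arises because $\hat\Gamma_1$ is correlated with $\hat\theta$. The third is the cost of the bias introduced by treating $\Gamma_1$ as zero. With $\beta=\operatorname{sign}\Gamma_2$, the first term pays for the third, whatever the value of $\Gamma_1$, and $|\Gamma_2|n^{-3/2}$ remains. If $\Gamma_2$ is also small, this remainder pays for a correction along $\hat\Gamma_2$, and so on.

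Conversely, at type $r$ a tilt of size $\tau$ violates (2) by only $O(\tau^r)$. The data cannot detect the violation while $\tau\lesssim n^{-1/(2r)}$. A prior spread over such tilts limits every improvement to $O(n^{-2}\tau^{-2})$.

## 4. Maximizing the Guaranteed Improvement

The sharp constant must account for the non-commutativity of the $X_j$. Let $\mathbb G$ be the free nilpotent group of step $K$ on $d$ generators. We use the following standard description (see Friz and Victoir 2010, Chapter 7).

The elements of $\mathbb G$ are the arrays $x=(x_I)_{|I|\le K}$ of iterated integrals of piecewise linear paths in $\mathbb R^d$, with $x_\emptyset=1$. Multiplication is concatenation of paths. Appending a segment in direction $j$ defines a left-invariant vector field $Y_j$, and $Y_jx_{Ii}=\mathbf 1_{\{i=j\}}x_I$. The $Y_j$ generate the Lie algebra and are skew-adjoint for the bi-invariant Haar measure $dx$. Rescaling paths defines dilations of $\mathbb G$. The infimum $\|x\|$ of the lengths of paths representing $x$ is continuous and has compact sublevel sets. For $d=1$, $\mathbb G=\mathbb R$ and $Y=d/dt$.

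Let $P_0$ have type $r<\infty$, and take $K=2r+3$. The group acts on the right on arrays $z=(z_J)_{1\le|J|\le r}$, with $z_J\in\mathbb R^D$, by $(z\cdot x)_J=\sum_{|IJ|\le r}x_Iz_{IJ}$. Write $z_k=(z_J)_{|J|=k}$, and define the ground-state energy
$$\lambda(z)=\inf\Big\{\int_{\mathbb G}\Big(2|Yu|^2+\tfrac12|(z\cdot x)_1|^2u^2\Big)dx:\ u\in C_c^\infty(\mathbb G),\ \int u^2=1\Big\}.$$
Put
$$\tau_n=n^{-1/(2r)},\qquad z^n(P)=\big(\tau_n^{k-r}\,\Gamma_k(P)\big)_{k=1}^r.$$
Let $\mathcal Z$ be the set of limits of $z^{n_i}(P_i)$ with $n_i\to\infty$, $\chi^2(P_i,P_0)\to0$ and $\mu(P_i)=0$. This set is closed and contains $(0,\dots,0,\Gamma_r(P_0))$.

**Theorem 2 (Sharp Constant).** *The number $\Lambda=\inf_{z\in\mathcal Z}\lambda(z)$ is positive and finite, and*
$$\lim_{\rho\downarrow0}\ \liminf_{n\to\infty}\ n^{2-1/r}\,\mathcal G_n(\rho,0)=\Lambda.$$

**Corollary 2 (Explicit Constants).** *In each of the following cases, Theorem 2 also holds with $\limsup$ in place of $\liminf$. All tensors are evaluated at $P_0$.*

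1. *If $r=1$, then $\Lambda=\frac12|\Gamma_1|^2$.*
2. *If $r=2$, then $\Lambda=\|\Gamma_2\|_*$, the sum of the singular values of the $d\times dD$ matrix with rows $X_j\Gamma_1$.*
3. *Suppose that the entries of $\Gamma_0,\dots,\Gamma_{r-1}$ have linearly independent influence functions. Then $\mathcal Z=\{z:z_r=\Gamma_r\}$. If also $r=3$ and $d=D=1$, then $\Lambda=2^{1/3}\nu\,|\Gamma_3|^{2/3}$.*

Here $\nu\approx0.57$ is the constant of Montgomery (1995): the infimum over $\alpha\in\mathbb R$ of the lowest eigenvalue of $-d^2/dt^2+(t^2/2-\alpha)^2$.

### 4.1 Implications for Common Side Information

**Example 1 (Control Variates).** Let $\xi=(T,W)$, $\ell=\frac12|\theta-T|^2$ and $M=W$. Then $X_j$ differentiates along the exponential tilt by $T_j$, so $X_I\mu$ is the joint cumulant of $T_{i_1},\dots,T_{i_k}$ and $W$. The type is the lowest degree of a polynomial in $T$ that is correlated with $W$. If $|T|$ has an exponential moment, polynomials are dense in the corresponding $L^2$ space. In that case the guaranteed improvement exceeds $n^{-2}$ by a power of $n$ if and only if $E[W\mid T]\not\equiv0$.

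In the next two examples, $\ell=\frac12(\theta-\xi)^2$ and $\kappa_k$ is the $k$th cumulant, so that $X\kappa_k=\kappa_{k+1}$.

**Example 2 (Known Variance).** Take $M=(\xi-\theta)^2-\sigma^2$. A symmetric distribution with $\kappa_4\ne0$ has type two, and
$$\Lambda=|\kappa_4|\big/\sqrt{\kappa_4+2\sigma^4}.$$
This equals $3\sigma^2/\sqrt5$ for both the uniform and the Laplace distribution. The expected excess risk of EO is asymptotic to $\sigma^2/(2n)$, so the relative improvement is $6/\sqrt{5n}$, as announced in the introduction.

**Example 3 (Zero Skewness).** Take $M=(\xi-\theta)^3$, the restriction that Lam and Wang associate with $\chi^2$-robust least squares. The type is the least $k$ with $\kappa_{k+3}\ne0$. It is infinite only for the normal distribution.

Every finite type $r$ occurs. To see this, multiply the normal density by $1+h$, where $|h|<1$ and $h$ is orthogonal to the polynomials of degree at most $r+2$, but not to $\xi^{r+3}$. A symmetric density with $\kappa_4=0\ne\kappa_6$ falls under the third case of Corollary 2. Its guaranteed improvement has order $n^{-5/3}$, and $\Gamma_3=\kappa_6/\sqrt{\kappa_6+6\kappa_2^3}$.

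## 5. Further Discussions

**When the Higher Terms Matter.** Exact orthogonality is not needed. The second term of (3) exceeds the first whenever $|\Gamma_1|<n^{-1/4}|\Gamma_2|^{1/2}$. Our rules obtain their guarantee by giving up part of the control-variate gain at weakly correlated distributions. We do not claim that they dominate the control-variate rule.

**Limitations.** We assume a smooth cost, an interior optimum and finitely many restrictions. The tolerance $\delta$ is known, and $\eta$ depends on the bounds in Assumption 1. At infinite type we give only the upper bound $n^{-2+o(1)}$. Outside the cases of Corollary 2, Theorem 2 identifies the lower limit of the normalized improvement, while Corollary 1 gives its order for all large $n$.

## Appendix A. Proofs for Section 3

### A.1 Helper Lemmas

Write $O_*(t)$ for a random quantity whose $L^q$ norm is at most $C_qt$ for every finite $q$.

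A smooth functional $\phi$, like $\theta^*$, depends on $P$ only through finitely many functions $\theta\mapsto E_Ph(\theta;\xi)$. Regard these as one point $\omega_P$ of a space $C^k(\Theta)$, with $k$ large. By Assumption 1 and the implicit function theorem, $\phi$ has any prescribed number of bounded derivatives on a ball of fixed radius about $\omega_P$, uniformly over $\mathcal P$. We use two consequences.

First, by Cauchy–Schwarz, a sufficiently small $\chi^2$-neighborhood of $\mathcal P$ is regular. On it, $\phi(Q)-\phi(P)=O(\chi^2(Q,P)^{1/2})$.

Second, the Sobolev and Marcinkiewicz–Zygmund inequalities give $\omega_{\hat P_n}-\omega_P=O_*(n^{-1/2})$. Hence $\omega_{\hat P_n}$ leaves the ball with probability $O(n^{-q})$ for every $q$. For the analysis, set $\hat\phi=\phi(\hat P_n)$ inside the ball and $\hat\phi=\phi(P)$ outside it. Let a prime indicate that $\xi_1$ is replaced by an independent copy $\xi_1'$. Taylor's formula gives
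$$\hat\phi=\phi+\hat P_n\dot\phi+O_*(n^{-1}),\qquad \hat\phi-\hat\phi'=\frac{\dot\phi(\xi_1)-\dot\phi(\xi_1')}{n}+O_*(n^{-3/2}). \tag{6}$$
With $S=\sum_is(\xi_i;P)$, it also gives
$$\hat\theta-\theta^*=O_*(n^{-1/2}),\qquad n\nabla Z_P(\hat\theta)=A^{1/2}S+O_*(1). \tag{7}$$

Let $n^{-1/2}\le\varepsilon\le1$. Each $\Gamma_k$ is bounded on $\mathcal P$, so (4) yields
$$1\le m\le C/\varepsilon,\qquad |w_k|\le Cm^k\quad(1\le k\le r+1). \tag{8}$$
For arbitrary arrays $w$ and $w'$, the equivalence $m\asymp m_0+\sum_{k=1}^r|w_k|^{1/k}$ gives
$$m(w)\le C\,m(w')\,(1+|w-w'|). \tag{9}$$

**Lemma 1 (Risk Expansion).** *Let $G(w_1,\dots,w_r)\in\mathbb R^d$ satisfy, for all arguments,*
$$|\partial_kG|\le Cm^{1-k},\qquad |\partial_k\partial_lG|\le Cm^{1-k-l},\qquad\text{where }\partial_k=\partial/\partial w_k. \tag{10}$$
*Let $\tilde\theta=\Pi_\Theta(\hat\theta+A^{-1/2}(G-w_1w_0)/n)$, evaluated at $\hat P_n$ as in Definition 3. At every $P\in\mathcal P$ with $|w_0|\le1$ and $|G|\le Cm$,*
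$$n^2\Delta_n(\tilde\theta;P)=\Big(1-\frac1{2n\varepsilon^2}\Big)|w_1|^2-X\cdot G-\frac12|G|^2+O(m+|w_0|m^2).$$
*Here $X\cdot G=\sum_{j,k}\langle\partial_kG_j,X_jw_k\rangle$. The error depends on $G$ only through the constants in these bounds.*

*Proof.* By (6), $\hat w_k=w_k+\zeta_k+O_*(n^{-1/2})$, where $\zeta_k=\hat P_n\dot\Gamma_k/\varepsilon=O_*(1)$. The first two derivatives of $G$ are bounded. Therefore
$$\hat g:=G(\hat w)-\hat w_1\hat w_0=G-w_1w_0-w_1\zeta_0+O_*(1)=O_*(m). \tag{11}$$
Since $m\le C\sqrt n$, the projection is inactive except with probability $O(n^{-q})$ for every $q$. Thus $\tilde\theta-\hat\theta=A^{-1/2}\hat g/n+O_*(mn^{-3/2})$. Expanding $Z_P$ about $\hat\theta$ and using (7), we obtain
$$n^2\Delta_n=-E[\hat g\cdot S]-\tfrac12E|\hat g|^2+O(m). \tag{12}$$

The variable $\zeta_0$ is centered, with covariance $(n\varepsilon^2)^{-1}(I+O(|\Gamma_0|))$. By (11),
$$E|\hat g|^2=|G|^2+\frac{|w_1|^2}{n\varepsilon^2}+O(m+|w_0|m^2).$$

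Next, $\hat w_1\hat w_0=(w_1+\zeta_1)(w_0+\zeta_0)+O_*(mn^{-1/2})$. We have $E[\zeta_kS_j]=X_jw_k$, and independence gives $E[(\zeta_1\zeta_0)\cdot S]=O(1/(n\varepsilon^2))$. Hence
$$E[(\hat w_1\hat w_0)\cdot S]=|w_1|^2+O(m+|w_0|m^2).$$

Finally, symmetry and the independence of $\hat w'$ and $\xi_1$ give
$$E[G(\hat w)\cdot S]=nE\big[(G(\hat w)-G(\hat w'))\cdot s(\xi_1)\big].$$
By (6), $\hat w-\hat w'=(\dot\Gamma(\xi_1)-\dot\Gamma(\xi_1'))/(n\varepsilon)+O_*(n^{-1})=O_*(n^{-1/2})$. Expanding $G$ about $\hat w'$ and integrating over $\xi_1$, we get
$$E[G(\hat w)\cdot S]=\sum_{j,k}\big\langle E\,\partial_kG_j(\hat w'),X_jw_k\big\rangle+O(1).$$
By (9) and (10), $\partial_kG(\hat w')-\partial_kG(w)=O_*(m^{-k})$. Since $|X_jw_k|\le Cm^{k+1}$, the sum equals $X\cdot G+O(m)$. Substituting these three evaluations in (12) proves the lemma. ∎

If $G=0$ and $w_0=0$, the same proof gives the error $O(1+|w_1|)$. In particular, the depth-one rule changes the risk by only $O(n^{-2})$ at an orthogonal distribution.

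For the next three lemmas, let $\mathbb G$ have step $K\ge1+(r+1)/b$. Fix $R>0$, and let $P\in\mathcal P$ and $0<\tau\le n^{-b/(r+1)}$, with $n$ large. Let $P'$ be $P$ conditioned on $\{F_{K+3}\le\tau^{-1/2}\}$. Markov's inequality gives $\chi^2(P',P)=O(\tau^q)$ for every $q$.

**Lemma 2 (A Nearly Invariant Family).** *There are distributions $Q_x=q_xP'$ for $\|x\|<R$, with $q_x$ polynomial in $x$, such that:*

1. *$\|q_x-1\|_\infty=O(\tau^{1/2})$ and $\chi^2(Q_x,P)=O(\tau^2)$;*
2. *$Y_jq_x=\tau q_xs_j(\cdot;Q_x)+O(\tau n^{-1/2})$ in $L^\infty(P')$;*
3. *$\phi(Q_x)=\sum_{|I|\le k}\tau^{|I|}x_IX_I\phi(P)+O(\tau^{k+1})$ for each smooth functional $\phi$ and each $k\le r$.*

*Proof.* Consider probability densities $q$ in a small fixed ball about $1$ in $L^\infty(P')$. On this ball, $X_j$ is differentiation along the vector field $q\mapsto q\,s_j(\cdot;qP')$, whose values have mean zero. The functionals $\theta^*$ and $A$ have bounded derivatives in $q$. By the truncation, the vector field and its first $K+1$ derivatives are therefore $O(\tau^{-1/2})$. For the identity map, this gives $X_I\mathrm{id}=O(\tau^{-|I|/2})$ when $|I|\le K+1$. Define the truncated Chen–Fliess series
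$$q_x=\sum_{|I|\le K}\tau^{|I|}x_I\,(X_I\mathrm{id})(1).$$

Choose a path of length less than $R$ that represents $x$, and let $v(t)$ be its velocity. Follow the field $\tau\sum_jv_j(t)X_j$ from $1$, and call the endpoint $y$. The trajectory stays within $O(\tau^{1/2})$ of $1$ in $L^\infty$, and within $O(\tau)$ in $L^2$. Iterating the fundamental theorem of calculus along it gives
$$f(y)=\sum_{|I|\le k}\tau^{|I|}x_I(X_If)(1)+O\Big(\tau^{k+1}\max_{|I|=k+1}\sup|X_If|\Big). \tag{13}$$

Take $f=\mathrm{id}$ and $k=K$. This gives $y=q_x+O(\tau^{(K+1)/2})$, and part 1 follows.

Take $f=X_j\mathrm{id}$ and $k=K-1$. This gives $\tau X_j\mathrm{id}(y)=Y_jq_x+O(\tau^{(K+1)/2})$. We may replace $y$ by $q_x$ within the same error. Part 2 follows because $\tau^{(K-1)/2}\le n^{-1/2}$.

For part 3, take $f=\phi$. Every $X_I\phi$ is bounded, $(K+1)/2\ge r+2$, and replacing $P'$ by $P$ costs $O(\tau^q)$ for every $q$. ∎

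**Lemma 3 (Restoring the Restriction).** *Suppose that $|\Gamma_0(P)|+\sup_x|\Gamma_0(Q_x)|\le\gamma$, where $\gamma=O(\tau)$. Then there is a smooth family $\tilde Q_x=\tilde q_xP'$ with $\Gamma_0(\tilde Q_x)=0$. It satisfies part 1 of Lemma 2, and $\phi(\tilde Q_x)=\phi(Q_x)+O(\gamma)$ for each smooth functional. Moreover,*
$$Y\log\tilde q_x=\tau\big(s(\cdot;\tilde Q_x)+e_x\big),\qquad \|e_x\|_{L^2(\tilde Q_x)}\le(1+o(1))|\Gamma_1(\tilde Q_x)|+O(\gamma+n^{-1/2}).$$

*Proof.* Let $\psi=\dot\Gamma_0(\cdot;P')$. It is centered, has covariance $I+O(\tau)$, and satisfies $\|\psi\|_\infty=O(\tau^{-1/2})$. For $|c|=O(\tau)$, the function $q_x+c\cdot\psi$ is a density. The map $c\mapsto\Gamma_0((q_x+c\cdot\psi)P')$ has Jacobian $J=I+O(\tau)$ there. The inverse function theorem gives a zero $c_x=O(\gamma)$ that is smooth in $x$.

Put $\tilde q_x=q_x+c_x\cdot\psi$. Only the claim about the score remains to be proved. By Lemma 2,
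$$Y_j\tilde q_x=\tau\tilde q_xs_j(\cdot;\tilde Q_x)+Y_jc_x\cdot\psi+O\big(\tau(\gamma+n^{-1/2})\big)\quad\text{in }L^2(P').$$
Differentiating $\Gamma_0(\tilde Q_x)=0$ therefore gives
$$J\,Y_jc_x=-\tau X_j\Gamma_0(\tilde Q_x)+O\big(\tau(\gamma+n^{-1/2})\big).$$
Substitute this in the previous display and divide by $\tilde q_x=1+o(1)$. ∎

**Lemma 4 (Bayes Bound on Improvement).** *Let $Q_x=q_xP'$ denote the family of either Lemma 2 or Lemma 3, and write $Y\log q_x=\tau(s(\cdot;Q_x)+e_x)$. Fix $u\in C_c^\infty(\{\|x\|<R\})$ with $\int u^2=1$. Uniformly over all rules,*
$$n^2\!\int\Delta_n(\tilde\theta;Q_x)\,u^2dx\le\big(\tfrac12+o(1)\big)\mathcal E,\qquad \mathcal E=\int\Big(\frac4{\tau^2}|Yu|^2+n\|e_x\|^2_{L^2(Q_x)}u^2\Big)dx.$$

*Proof.* Draw $x$ with density $u^2$, and then draw the data $\mathcal D$ from $Q_x$. Any independent randomization may be included in $\mathcal D$. Put $A_x=A(Q_x)$, $A=A(P)$ and $S=\sum_is(\xi_i;Q_x)$.

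Both $A_x-A$ and $Y_jA_x$ are $O(\tau)$. The integral over $x$ of $Y_j\{A_x^{1/2}u^2\prod_iq_x(\xi_i)\}$ vanishes. Take the $j$th column of this identity, sum over $j$, and divide by $\tau$. We obtain
$$E[A_x^{1/2}S\mid\mathcal D]=-E\Big[A_x^{1/2}\Big(\frac{2Yu}{\tau u}+\sum_ie_x(\xi_i)\Big)\Bigm|\mathcal D\Big]+O(1).$$
Since $e_x$ is centered under $Q_x$, the vector in parentheses has second moment $\mathcal E$. Also $\mathcal E\ge c\tau^{-2}\to\infty$. Let $\bar g=E[\nabla Z_{Q_x}(\hat\theta)\mid\mathcal D]$. By (7) and Jensen's inequality,
$$n^2E|A^{-1/2}\bar g|^2\le(1+o(1))\,\mathcal E. \tag{14}$$

Put $v=\tilde\theta-\hat\theta$ and $B_x=Z_{Q_x}(\tilde\theta)-Z_{Q_x}(\hat\theta)-\nabla Z_{Q_x}(\hat\theta)\cdot v$. The conditional improvement given $\mathcal D$ is $-\bar g\cdot v-E[B_x\mid\mathcal D]$.

Fix $\beta\in(0,1)$. We have $Z_{Q_x}-Z_P=O(\tau)$ in $C^2(\Theta)$. Choose first $t>0$ and then $t'>0$ sufficiently small. For large $n$, on the event $|\hat\theta-\theta^*(P)|+|\bar g|\le t'$, continuity of the Hessian and quadratic growth give
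$$B_x\ge\tfrac12(1-\beta)\,v^\top Av\quad\text{if }|v|\le t,\qquad B_x\ge\tfrac12at^2\ge|\bar g\cdot v|\quad\text{if }|v|>t.$$
In both cases the conditional improvement is at most $|A^{-1/2}\bar g|^2/(2(1-\beta))$. The complementary event has probability $O(n^{-2})$ by (7), and the improvement is bounded on it. Apply (14) and let $\beta\downarrow0$. ∎

### A.2 Proof of Theorem 1

*Part (a).* The rule (5) is the rule of Lemma 1 with
$$G=-\sum_{k=1}^{r-1}\alpha_km^{-2k}\,w_{k+1}w_k. \tag{15}$$
Both $G$ and $m$ are smooth away from $(m_0,w)=0$. Both are homogeneous of degree one under $(m_0,w_k)\mapsto(tm_0,t^kw_k)$. Hence (10) and $|G|\le Cm$ hold, with constants independent of $\eta$. By (8), we also have $|X_jm|\le Cm^2$.

Put $y_k=|w_k|/m^k$. Differentiating the three factors in (15) gives
$$-X\cdot G=m^2\sum_{k=1}^{r-1}\alpha_k\big(y_{k+1}^2+O(y_ky_{k+2}+y_ky_{k+1})\big),\qquad |G|\le m\sum_{k=1}^{r-1}\alpha_ky_ky_{k+1}. \tag{16}$$
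The $y_k$ are bounded, so
$$\tfrac12|w_1|^2-X\cdot G-\tfrac12|G|^2\ge m^2\Big(\tfrac12\sum_{k=1}^r\alpha_{k-1}y_k^2-C\sum_{k=1}^{r-1}\alpha_ky_k\Big).$$
Since $\alpha_k^2/\alpha_{k-1}=\eta$, we have $C\alpha_ky_k\le\frac14\alpha_{k-1}y_k^2+C^2\eta$. Definition (4) gives $\sum_{k=1}^ry_k^2\ge1-m_0^2/m^2$. Therefore
$$\tfrac12|w_1|^2-X\cdot G-\tfrac12|G|^2\ge\big(\tfrac14\alpha_{r-1}-C'\eta\big)m^2-\tfrac14m_0^2. \tag{17}$$

Our choice of $\varepsilon$ ensures that $|w_0|\le\eta$. Moreover, $\alpha_{r-1}/\eta\to\infty$ as $\eta\downarrow0$. For a sufficiently small fixed $\eta$, Lemma 1 and (17) give
$$n^2\Delta_n\ge 2cm^2-Cm-\tfrac14m_0^2\ge cm^2-C''m_0^2.$$
Since $\varepsilon\asymp\varepsilon_n$, we have $m^2\asymp n^2(V_n+v_n)$ and $m_0^2\asymp n^2v_n$. This proves the bound.

Now fix $P$ and let $\delta=0$. If $\Gamma_1=0$, then $m^2=o(n)$. Otherwise $m\asymp\sqrt n$ and $y_k\to0$ for all $k\ge2$. In either case, (16) shows that $X\cdot G$ and $|G|^2$ are $o(n)$. Lemma 1 gives $n\Delta_n\to\frac12|\Gamma_1|^2$.

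*Part (b).* Define $m$ with $\varepsilon=\varepsilon_n$. Take $R=1$ and $\tau=c_0/m(P)$, where $c_0<1$ is a small constant, and fix any $u$ as in Lemma 4. Then $\tau^{r+1}\le c_0\varepsilon$ and $\varepsilon=O(\tau)$. Part 3 of Lemma 2 and (8) give
$$|w_k(Q_x)-w_k(P)|\le Cc_0\,m(P)^k,\qquad0\le k\le r, \tag{18}$$
with $C$ independent of $c_0$. For small $c_0$, it follows that $m(Q_x)\asymp m(P)$. Also, Lemma 3 applies with $\gamma=O(\varepsilon)$. Its correction changes $w$ by $O(1)$, so $m(\tilde Q_x)\asymp m(P)$ by (9).

If $\delta\le n^{-1/2}$, use the family $\tilde Q_x$. It satisfies (2) exactly, and $n\|e_x\|^2\le C(1+|w_1(\tilde Q_x)|^2)\le Cm(P)^2$.

If $\delta>n^{-1/2}$, let $\tilde P$ be the member of that family at the identity of $\mathbb G$. Apply Lemma 2 afresh, with base point $\tilde P$ and $\tau=c_0/m(\tilde P)$. Since $\Gamma_0(\tilde P)=0$, (18) shows that the new family satisfies $|\Gamma_0|\le Cc_0\delta\le\delta$. It needs no correction, and $n\|e_x\|^2=O(1)$.

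In both cases $\mathcal E\le Cm(P)^2$. Every member $Q$ of the family has $m(Q)\asymp m(P)$ and $\chi^2(Q,P)\le C/m(P)^2$. Lemma 4 completes the proof. ∎

### A.3 Proof of Corollary 1

A small ball about $P_0$ is regular, and $|\Gamma_r|$ is bounded away from zero on it. At any depth of at least $r$, we have $v_n=o(n^{-2}\varepsilon_n^{-2/r})$. Theorem 1(a) therefore gives the lower bound.

For the upper bound, apply Theorem 1(b) at $P_0$ with depth $r$. Its prior lies in the ball for large $n$. At infinite type, $V_n(P_0)=0$ at every depth, so $\mathcal G_n=O(n^{-2+1/(r+1)})$ for every $r$. Finally, EO itself shows that $\mathcal G_n\ge0$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

Throughout, $\tau=\tau_n$ and $\varepsilon=n^{-1/2}=\tau^r$, so that $z^n_k=\tau^kw_k$.

**Step 1: Upper bound.** Let $z\in\mathcal Z$ be the limit of $z^{n_i}(P_i)$. Fix a normalized $u\in C_c^\infty(\mathbb G)$, and choose $R$ to cover its support. Apply Lemma 2 at $P_i$ with $b=1/2$. Its third part gives, uniformly in $x$,
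$$\Gamma_0(Q_x)=O(\tau^r),\qquad \tau^{1-r}\Gamma_1(Q_x)\to(z\cdot x)_1.$$
Lemma 3 applies with $\gamma=O(\tau^r)$, and the second relation persists for $\tilde Q_x$.

The density of $\tilde Q_x$ with respect to $P_i$ has a version that is at most $2$ and tends to $1$ in $L^2(P_0)$. Hence $\chi^2(\tilde Q_x,P_0)\to0$ uniformly in $x$. For every $\rho>0$, Lemma 4 now gives
$$\limsup_i\ n_i^{2-1/r}\,\mathcal G_{n_i}(\rho,0)\le\int\Big(2|Yu|^2+\tfrac12|(z\cdot x)_1|^2u^2\Big)dx. \tag{19}$$
Taking infima over $u$ and $z$ bounds the lower limit in the theorem by $\Lambda<\infty$.

**Step 2: A gluing inequality.** Suppose that $\int\chi_a^2\,da\equiv1$, where the integral may be a finite sum. For vector-valued functions $\Psi_a$, let $\Psi=\int\chi_a^2\Psi_a\,da$. Then
$$Y\cdot\Psi+\tfrac12|\Psi|^2\le\int\chi_a^2\big(Y\cdot\Psi_a+\tfrac12|\Psi_a|^2\big)da+2\int|Y\chi_a|^2da. \tag{20}$$
Indeed, $\int\chi_aY\chi_a\,da=0$, so the left side minus the first integral equals
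$$\int\Big(2\chi_aY\chi_a\cdot(\Psi_a-\Psi)-\tfrac12\chi_a^2|\Psi_a-\Psi|^2\Big)da.$$
Completing the square proves (20), which is a form of the IMS localization formula. The same proof works with $X$ in place of $Y$.

**Step 3: A nearly optimal correction for bounded $z$.** Define
$$\mathsf Y_j=\sum_{1\le|J|<r}z_{jJ}\cdot\frac{\partial}{\partial z_J},\qquad \mathcal R\Psi=\tfrac12|z_1|^2-\mathsf Y\cdot\Psi-\tfrac12|\Psi|^2.$$
Then $Y_j[f(z\cdot x)]=(\mathsf Y_jf)(z\cdot x)$. We claim that for every compact $\mathcal K\subset\mathcal Z$ and every $\beta>0$, there is a smooth, compactly supported $\Psi$ with $\mathcal R\Psi>\Lambda-2\beta$ on $\mathcal K$.

By dilating a bump function, choose $\chi\in C_c^\infty(\mathbb G)$ with $\int\chi^2=1$ and $2\int|Y\chi|^2<\beta$. Let $B$ be its support, and let $B'\supset B$ be bounded and open. Left invariance gives $\lambda(z\cdot a)=\lambda(z)$. Hence $\lambda\ge\Lambda$ on the compact set $\mathcal K'=\mathcal K\cdot B^{-1}$.

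For $z\in\mathcal K'$, consider the operator
$$L=-2\sum_jY_j^2+\tfrac12|(z\cdot x)_1|^2-\Lambda+\beta.$$
It satisfies $\langle Lf,f\rangle\ge\beta\|f\|_2^2$ on $C_c^\infty(B')$. Minimize $\frac12\langle Lf,f\rangle-\int f$ over the completion of this space in the form norm. The minimizer solves $Lf=1$. It is nonnegative, since replacing $f$ by $|f|$ does not increase the objective.

The $Y_j$ generate the Lie algebra, so $L$ is hypoelliptic by Hörmander (1967), and $f$ is smooth in $B'$. At a zero of $f$ we would have $Lf\le0$. Thus $f>0$, and $\Psi^z=2Y\log f$ satisfies
$$\tfrac12|(z\cdot x)_1|^2-Y\cdot\Psi^z-\tfrac12|\Psi^z|^2=\Lambda-\beta+1/f>\Lambda-\beta\quad\text{on }B. \tag{21}$$

With $\Psi^z$ held fixed, the strict inequality persists for nearby $z$. Its left side is concave in $\Psi^z$. A partition of unity in $z$ therefore gives a smooth $\Psi_0(z,x)$, compactly supported in $z$, that satisfies the inequality on $\mathcal K'\times B$. Set
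$$\Psi(z)=\int\chi(h)^2\,\Psi_0(z\cdot h^{-1},h)\,dh.$$
The substitution $h=ax$ gives $\Psi(z\cdot x)=\int\chi(ax)^2\Psi_0(z\cdot a^{-1},ax)\,da$. Apply (20) and (21) at the identity element $x$. This proves the claim.

**Step 4: The rule.** Let $G^{\rm out}$ be the correction (15), with $\eta$ fixed as in Theorem 1. By (17),
$$\tfrac12|w_1|^2-X\cdot G^{\rm out}-\tfrac12|G^{\rm out}|^2\ge cm^2-\tfrac14m_0^2. \tag{22}$$
Writing $z=z^n(P)$, we have $\tau m\ge\max_k|z_k|^{1/k}$ and $\tau m_0\to0$. Choose $R_1$ so that $c(\tau m)^2/2\ge\Lambda+1$ whenever $|z|\ge R_1$.

Next choose smooth functions $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ such that $\chi_1$ has compact support, $\chi_1=1$ on $\{|z|\le R_1\}$, and $2\sum_i|\mathsf Y\chi_i|^2\le\beta$. This is possible because $\mathsf Y\log(1+|z|^2)$ is bounded. One can take the cosine and sine of a sufficiently slowly increasing function of this logarithm.

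Apply Step 3 to $\mathcal K=\mathcal Z\cap\operatorname{supp}\chi_1$, and use the rule of Lemma 1 with
$$G=\chi_1(z)^2\,\tau^{-1}\Psi(z)+\chi_2(z)^2\,G^{\rm out},\qquad z_k=\tau^kw_k.$$
On the support of $\chi_1$ we have $\tau\le C/m$, so (10) holds. On a small ball about $P_0$ we have $m\ge|\Gamma_r|^{1/r}/\tau\ge c/\tau$, so $|G|\le Cm$ there.

Let $P$ lie in this ball and satisfy (2). There are two cases.

If $z^n(P)\notin\operatorname{supp}\chi_1$, then $G=G^{\rm out}$ near $w(P)$. Since $m\ge m_0\to\infty$, the term $cm^2/2$ in (22) absorbs the error in Lemma 1. Hence $n^2\tau^2\Delta_n\ge\Lambda$ for large $n$.

Suppose instead that $z^n(P)\in\operatorname{supp}\chi_1$. For small $\rho$ and large $n$, we then have $\mathcal R\Psi(z^n(P))>\Lambda-2\beta$. Otherwise a subsequence would converge to a point of $\mathcal K$ that violates Step 3. Moreover, $\tau X_j[f(z^n(P))]=\mathsf Y_jf(z^n(P))+O(\tau)$ for $f=\Psi,\chi_1,\chi_2$. Since $\tau^2m=O(\tau)$ in this case, Lemma 1, (20) and (22) give
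$$n^2\tau^2\Delta_n\ge\Lambda-3\beta-o(1).$$

Both bounds are uniform in $P$, and $n^2\tau^2=n^{2-1/r}$. Letting $\beta\downarrow0$ proves the identity. Positivity of $\Lambda$ follows from Corollary 1. ∎

### B.2 Proof of Corollary 2

By (19), the assertion about upper limits holds whenever $\Lambda$ is approached by points of $\mathcal Z$ that are limits along the full sequence of $n$. Taking $P=P_0$ shows that $(0,\dots,0,\Gamma_r)$ is such a limit.

*Case 1.* The potential is the constant $\frac12|\Gamma_1|^2$. Dilating $u$ makes the gradient term arbitrarily small.

*Case 2.* Let $U$ be the polar factor of the matrix $\Gamma_2$, and set $\Psi(z)=-Uz_1$. For every $z$ with $z_2=\Gamma_2$,
$$\mathcal R\Psi=\tfrac12|z_1|^2-\tfrac12|Uz_1|^2+\operatorname{tr}(U\Gamma_2^\top)\ge\|\Gamma_2\|_*.$$
Evaluate this at $z\cdot x$, multiply by $u^2$ and integrate by parts. Since $2u\Psi\cdot Yu-\frac12u^2|\Psi|^2\le2|Yu|^2$, we obtain $\lambda(z)\ge\|\Gamma_2\|_*$.

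For the reverse inequality take $z=(0,\Gamma_2)$. Its potential is $\frac12|\Gamma_2^\top t|^2$, where $t=(x_1,\dots,x_d)$. In exponential coordinates $(t,x')$, Haar measure is Lebesgue measure. Take $u$ proportional to the product of a normalized $u_1(t)\in C_c^\infty(\mathbb R^d)$ and a bump function in $x'$, dilated by a factor $R\to\infty$. On the support of $u_1$, the $Y$-derivatives of the bump are $O(1/R)$. Thus $\lambda(z)$ is at most the infimum of
$$\int_{\mathbb R^d}\Big(2|\nabla u_1|^2+\tfrac12|\Gamma_2^\top t|^2u_1^2\Big)dt.$$
This harmonic oscillator separates along the singular vectors of $\Gamma_2$, and its ground-state energy is $\|\Gamma_2\|_*$.

*Case 3.* Choose bounded centered functions that are dual to the given influence functions, and perturb the density of $P_0$ along them. For any $z$ with $z_r=\Gamma_r(P_0)$, the inverse function theorem gives distributions $P_n\to P_0$ with $\Gamma_0(P_n)=0$ and $\Gamma_k(P_n)=\tau_n^{r-k}z_k$ for $1\le k<r$. Hence every such $z$ is a limit along the full sequence.

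For $r=3$ and $d=D=1$, we have $(z\cdot t)_1=z_1+z_2t+\Gamma_3t^2/2$. Translate $t$ to remove the linear term, and rescale it by $(4/\Gamma_3^2)^{1/6}$. The operator becomes
$$2^{1/3}|\Gamma_3|^{2/3}\big(-d^2/dt^2+(t^2/2-\alpha)^2\big),$$
where $\alpha$ ranges over $\mathbb R$ as $z$ ranges over $\mathcal Z$. ∎
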